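# Asymptotically Optimal Protein Design over Two or More Screening Periods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the protein design problem of Nov and Wein, a designer screens $K$ variants of a protein with $n$ sites over $T$ periods, to maximize the expected fitness of the best variant found. Fitness follows a normal, nearly additive model. We study this problem as $K\to\infty$, with $K/n$ bounded and the model parameters fixed. For every $T\ge2$, the optimal fitness is asymptotically that of an ideal designer who can measure arbitrary linear combinations of the mutational effects without noise. It is therefore of order $K$, and its leading term does not depend on the nonadditivity variance. For two periods, we express the limit exactly as an optimization over the covariance matrices of a single site, and construct asymptotically optimal designs. For more periods, we give single-site upper and lower bounds. When $K/n\to0$, these bounds match in the limits of weak and strong drift, for every $T$.

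**Key words:** protein design, directed evolution, Bayesian experimental design, supersaturated design, multistage screening.

## 1. INTRODUCTION

A PROTEIN ENGINEER CAN PRODUCE AND SCREEN only a minute fraction of the variants of a protein, and usually has time for only a few screening rounds. The engineer must decide which variants to make, how to divide them among the rounds, and whether another round is worth the delay.

Nov and Wein (2005) turned these decisions into a stochastic optimization problem. In their model, mutations are harmful on average, their effects are nearly additive, and favorable mutations cluster at a few sites. They found that the fitness attainable in one period grows roughly as the logarithm of the capacity $K$. For two periods they proposed a heuristic, which screens single mutants first and then combines the promising mutations, and they examined it by simulation. They left the multiperiod problem open. Their model has since guided laboratory work (Barak *et al.*, 2008; Brouk *et al.*, 2010), as have other Gaussian process models (Romero *et al.*, 2013). To our knowledge, the optimal value of the two-period problem has not been determined, even asymptotically.

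Two bodies of theory come close. The first concerns allocating observations among many alternatives with normal priors (Frazier and Powell, 2010; Azevedo *et al.*, 2023), or testing many alternatives in sequence (Schmit *et al.*, 2019). There, each observation concerns one alternative, whereas a protein variant can carry any combination of mutations. The second concerns high-dimensional Bayesian linear bandits. Deshpande and Montanari (2012) bound the cumulative reward up to constants. Singhvi *et al.* (2026) obtain exact limits when each action comes from a small random pool, so that the policy cannot alter the leading-order posterior uncertainty. In protein design, choosing what to learn is the main difficulty.

In this paper, we solve the two-period problem asymptotically, throughout the parameter space. We first show that, for any number of periods beyond one, a screened variant is worth one noiseless linear measurement of the designer's choice (Theorem 1). This holds although a variant carries only one residue per site and its fitness is perturbed by nonadditivity. We then bound the resulting ideal problem between two problems about a single site (Theorem 2), which coincide for two periods (Theorem 3).

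For long proteins, meaning $K/n\to0$, we compute the optimal gain per variant under weak and strong drift (Theorems 4 and 5). With the parameters that Nov and Wein estimated from antibody data, the optimal two-period gain in this regime is at least about 2.8 times that of their heuristic. In the strong-drift limit, clustering has no first-order value with two periods, but with three or more it multiplies the gain by a factor that can approach 19. For three or more periods we do not obtain a single-site formula at general parameter values.

Several ingredients have precedents. Weighing objects together to suppress noise is classical (Hotelling, 1944), as is screening factors in groups (Watson, 1961). Encoding integer weights in a top Fourier or Möbius coefficient comes from coin weighing (Lindström, 1965; Bshouty, 2009; Jiang and Polyanskii, 2019). Those constructions decode successively, which requires discrete unknowns; ours cancels real-valued nuisance effects exactly. The one-round scalar case of Theorem 2 is essentially the user-capacity argument of Viswanath *et al.* (1999), and its product arrangement follows Elias (1954). Iterated logarithms are familiar from other selection problems with few rounds (Agarwal *et al.*, 2017).

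Section 2 sets up the model, and Section 3 proves the reduction to linear measurements. Sections 4 and 5 treat the two-period and multiperiod problems, and Section 6 concludes.

## 2. MODELING THE DESIGN PROCESS

We recall the fitness model in Section 2.1, and define the design problem and its idealization in Section 2.2.

### 2.1. The fitness model

Each of $n$ sites admits $q$ substitutions ($q=19$ for natural residues). Substitution $r$ at site $i$ has effect $f_i(r)$. The vectors $f_i\in\mathbb R^q$ are independent, with

$$f_i\sim N(m\mathbf 1,\Sigma),\qquad \Sigma=\sigma_R^2I+\sigma_S^2\mathbf 1\mathbf 1^\top .$$

Here $m<0$ is the drift, $\sigma_R^2>0$ is the residue variance, and $\sigma_S^2\ge0$ is the site variance. A variant $s$ with $|s|\ge1$ mutations has fitness $F_s=A_s+\epsilon_s$, where $A_s$ is the sum of the effects of its mutations. The nonadditivity terms $\epsilon_s$ are centered normal variables with known variances, independent of each other and of the $f_i$.

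Nov and Wein take $\operatorname{Var}\epsilon_s=\sigma_N^2$. We assume only that

$$\operatorname{Var}\epsilon_s\le\nu(|s|)\quad\text{for a fixed nondecreasing function }\nu(p)=o(p). \tag{1}$$

Define

$$\sigma^2=\sigma_S^2+\sigma_R^2,\qquad \mu=|m|/\sigma,\qquad \rho=\sigma_S^2/\sigma^2,\qquad \Lambda=1+(q-1)\rho .$$

Write $f_i=m\mathbf 1+\Sigma^{1/2}X_i$, so that $X=(X_1,\dots,X_n)$ is standard normal. Then $f_i(r)=\sigma(\langle v_r,X_i\rangle-\mu)$, where the columns $v_r$ of $\Sigma^{1/2}/\sigma$ are unit vectors with pairwise inner products $\rho$. The largest eigenvalue of $\sum_rv_rv_r^\top$ is $\Lambda$, with eigenvector $e=\mathbf 1/\sqrt q$.

If $X_i$ has conditional mean $x$, the best choice at site $i$, including the choice not to mutate, has expected effect

$$h(x)=\sigma\Big(\max_r\langle v_r,x\rangle-\mu\Big)_+ .$$

The function $h$ is convex and $\sigma$-Lipschitz, and

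$$h(x)\le\sigma(|x|-\mu)_+\le\sigma|x|^2/(4\mu). \tag{2}$$

Throughout, $N$ is a standard normal variable with density $\varphi$ and upper tail $\bar\Phi$, and

$$g(t)=E(N-t)_+=\varphi(t)-t\bar\Phi(t).$$

Recall that $g(t)\sim\varphi(t)/t^2$ as $t\to\infty$.

### 2.2. The design problem and its idealization

In each of $T$ periods, the designer screens a set of variants chosen on the basis of the earlier results, possibly with randomization. At most $K$ variants are screened in all. If $D$ is the set of these variants, the optimal fitness is

$$V_T(n,K)=\sup E\Big[\max_{s\in D}F_s\Big].$$

We write $T=\infty$ when the number of periods is unrestricted.

An *ideal policy* on $k$ sites has $T-1$ rounds and may use independent randomization. In each round it chooses vectors $u\in\mathbb R^{kq}$ and observes the values $\langle u,X\rangle$ exactly. By Gram–Schmidt orthogonalization, we may assume that all its vectors $u_1,\dots,u_J$ are orthonormal. Thus $J\le kq$, and at most $kq$ rounds are needed.

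If the results are $y_1,\dots,y_J$, Appendix A shows that the conditional mean of $X$ is $\hat X=\sum_ty_tu_t$, and that $E|\hat X|^2=EJ$. The policy has *cost* $EJ/k$ and *value* $k^{-1}\sum_iEh(\hat X_i)$. Let $\Psi_T(\kappa)$ be the supremum of the value over all $k$ and all ideal policies of cost at most $\kappa$. This function does not involve the $\epsilon_s$.

Two policies can be replicated on a common number of sites and then mixed by a coin toss, so $\Psi_T$ is concave. It is also nondecreasing, and (2) gives $\Psi_T(\kappa)\le\sigma\kappa/(4\mu)$. It is therefore continuous, and

$$R_T=\lim_{\kappa\downarrow0}\frac{\Psi_T(\kappa)}{\kappa}=\sup\frac{\text{value}}{\text{cost}}$$

is finite and positive.

## 3. REDUCTION TO LINEAR MEASUREMENTS

**Theorem 1.** *Fix the model parameters and $2\le T\le\infty$, and assume (1). If $K\to\infty$ with $K/n$ bounded, then*

$$V_T(n,K)=n\Psi_T(K/n)+o(K).$$

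*In particular, $V_T(n,K)/K\to R_T$ when $K/n\to0$. This performance is attained by strategies that screen a single variant in the last period.*

Section 3.1 proves the upper bound. Section 3.2 constructs the designs, and Section 3.3 uses them to prove the lower bound.

### 3.1. Upper fitness bound

Fix a strategy, and let $\mathcal G$ be a $\sigma$-field that determines $D$. Suppose that, given $\mathcal G$, the vector $X$ is normal with mean $\hat X$ and covariance at most $I$, and that $E|\hat X|^2\le K$. We claim that

$$E\Big[\max_{s\in D}F_s\Big]\le\sum_{i=1}^nEh(\hat X_i)+O\big(\sqrt{K\log K}\big), \tag{3}$$

uniformly in $n$ and in the strategy. For this we need only $\operatorname{Var}\epsilon_s\le C|s|$ for some constant $C$.

Let $\hat A_s=E[A_s\mid\mathcal G]$ and $0<\delta\le|m|/4$, and write

$$F_s=\big(\hat A_s+2\delta|s|\big)+\big(A_s-\hat A_s-\delta|s|\big)+\big(\epsilon_s-\delta|s|\big).$$

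A site with $|\hat X_i|<\mu/2$ contributes at most zero to the first term. Any other site contributes at most $h(\hat X_i)+2\delta$, and the expected number of these other sites is at most $4K/\mu^2$.

Given $\mathcal G$, the variable $A_s-\hat A_s$ is centered normal with variance at most $\sigma^2|s|$. Also, when a variant is first screened, its $\epsilon_s$ is conditionally centered normal with variance at most $C|s|$. By (8) in Appendix A, the expected maxima of the second and third terms sum to at most $(\sigma^2+C)\log K/(2\delta)$. Taking $\delta=\sqrt{\log K/K}$ proves (3).

An ideal policy can reproduce the first $T-1$ periods of the strategy (all periods, if $T=\infty$). It generates the $\epsilon_s$ as part of its randomization, and spends at most one measurement on each $A_s$. Its information determines $D$ and has the properties required of $\mathcal G$. Hence (3) gives

$$V_T(n,K)\le n\Psi_T(K/n)+O\big(\sqrt{K\log K}\big).$$

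### 3.2. Tensor libraries

No single variant measures a quantity such as the sum of all 19 effects at a site. Nevertheless, many such quantities can be measured together at a cost of about one variant each.

**Lemma 1.** *Let $d\ge2$, and let $L\ge2$ be a power of two. Take at most $(L-1)^d$ disjoint blocks of sites, and $dL$ further sites, called tags. For each block $c$, let $\psi_c$ be a linear combination of the effects in that block, with integer coefficients whose absolute values sum to at most $2^{d-1}$.*

*There are $L^d$ distinct variants, each mutated at $d$ tags, at no more than one site per block, and nowhere else, whose fitness values give estimates of all the $\psi_c$. The vector of errors is a linear function of the $\epsilon_s$ of these variants, and its covariance is at most $4^d\nu(L^d)L^{-d}I$.*

*Proof.* For $x\in\{\pm1\}^d$, put $\chi(x)=x_1\cdots x_d$. In block $c$, assign each mutation whose coefficient is $w\ne0$ to $|w|$ points $x$ with $\chi(x)=\operatorname{sign}w$, using no point twice. This is possible because each sign occurs $2^{d-1}$ times. Assign no mutation to the remaining points.

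Let $\phi_c(x)$ be the effect of the mutation assigned to $x$, or zero if there is none. Expand

$$\phi_c(x)=\sum_{S\subseteq\{1,\dots,d\}}\hat\phi_c(S)\prod_{j\in S}x_j .$$

By construction, the top coefficient is $2^{-d}\sum_x\chi(x)\phi_c(x)=2^{-d}\psi_c$.

Let $H$ be an $L\times L$ Hadamard matrix whose first column is all ones. Label the blocks by points $c\in\{2,\dots,L\}^d$, and the tags by pairs in $\{1,\dots,d\}\times\{1,\dots,L\}$. For $a\in\{1,\dots,L\}^d$, define the variant $s(a)$ as follows. In block $c$ it carries the mutation assigned to $(H_{a_1c_1},\dots,H_{a_dc_d})$, and at each tag $(j,a_j)$ it carries a fixed substitution. These variants are distinct and have at most $(L-1)^d+d\le L^d$ mutations.

Estimate $\psi_c$ by

$$2^dL^{-d}\sum_aF_{s(a)}\prod_{j=1}^dH_{a_jc_j}. \tag{4}$$

Columns $2,\dots,L$ of $H$ are orthogonal and sum to zero. Therefore

$$L^{-d}\sum_a\prod_{j\in S}H_{a_jc'_j}\prod_{j=1}^dH_{a_jc_j}$$

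equals one if $S=\{1,\dots,d\}$ and $c'=c$, and equals zero otherwise. The blocks thus contribute exactly $\psi_c$ to (4).

The effect of each tag depends on a single coordinate of $a$, so it cancels because $d\ge2$. Only the $\epsilon_{s(a)}$ remain. The vectors $(\prod_jH_{a_jc_j})_a$ are orthogonal with squared length $L^d$, which gives the covariance bound. ∎

As $L\to\infty$ with $d$ fixed, the number of variants per block in a full library tends to one, and by (1) the error variance tends to zero.

### 3.3. Lower fitness bound

Fix an ideal policy on $k$ sites with cost $\kappa_0>0$ and value $w$. We show that

$$V_T(n,K)\ge w\min(n,K/\kappa_0)-o(K). \tag{5}$$

This will complete the proof of Theorem 1. Indeed, we may pass to a subsequence along which $K/n\to\kappa$. If $\kappa>0$, we choose $\kappa_0\le\kappa$ with $w$ close to $\Psi_T(\kappa)$. If $\kappa=0$, we choose $w/\kappa_0$ close to $R_T$.

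*Rounding the policy.* Fix $0<\delta<1/2$. The vectors $u'$ for which $\langle u',X\rangle$ is a rational linear combination of the $f_i(r)-m$ are dense in $\mathbb R^{kq}$. Choose a finite set of them that approximates every point of the unit ball to within $\delta/\sqrt{kq}$.

When the policy requests $u_t$, let $u'_t$ be the approximation to $(1-2\delta)u_t$. Then $|u'_t-u_t|\le3\delta$, and the matrix with rows $u'_t$ has operator norm at most $1-\delta$. If $\Gamma$ is the Gram matrix of the $u'_t$, it follows that $(1-\delta)I-\Gamma$ is positive definite. Let $z_t\in\mathbb R^{kq}$ be the $t$th row of its lower triangular Cholesky factor, padded with zeros. This row depends only on $u'_1,\dots,u'_t$.

Suppose that we can observe $\langle u'_t,X\rangle+\sqrt\delta\,\xi_t$, with independent standard normal errors $\xi_t$. Generate an independent standard normal vector $\Xi$, and report to the policy

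$$y_t=\langle u'_t,X\rangle+\sqrt\delta\,\xi_t+\langle z_t,\Xi\rangle .$$

These are orthonormal measurements of $(X,\xi,\Xi)$. By Appendix A, the requests and results have exactly the same joint law as in the ideal problem, and the conditional mean of $X$ is $\sum_ty_tu'_t$. Moreover,

$$E\Big|\sum_ty_t(u'_t-u_t)\Big|^2\le9\delta^2kq .$$

Since $h$ is $\sigma$-Lipschitz, the rounded policy has value at least $w-3\sigma\delta\sqrt q$.

*Implementing the measurements.* Fix $\eta\in(0,1)$, and run the rounded policy on each of

$$b=\big\lfloor(1-\eta)\min(n,K/\kappa_0)/k\big\rfloor$$

disjoint blocks of $k$ sites. In each period, group the first requests of the blocks into libraries as in Lemma 1, then the second requests, and so on. Only finitely many $u'$ occur, so after clearing denominators one value of $d$ serves for all of them.

Give each library new tags. No variant is then screened twice, so the errors of a library are conditionally centered normal given $X$ and all earlier results. For large fixed $L$, their known covariance is at most $\delta I$. The designer adds independent normal noise to make it exactly $\delta I$. The blocks then evolve as independent copies of the rounded policy.

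*Counting the resources.* By the law of large numbers, the total number of requests is at most $(1-\eta/2)K$ with probability tending to one. At most $(kq)^2$ libraries are partly filled. For large $L$, the libraries therefore contain at most $K-1$ variants with probability tending to one. We abandon the process if the next library would exceed this number.

At most $dLK/L^d$ tags are used. Since $K/n$ is bounded, for large $L$ they fit outside the blocks with one site to spare.

*The last period.* Screen the variant that makes the conditionally best choice at each site of each block, and also has a mutation at the spare site. If the process was abandoned, use only the latter mutation. This variant is new, so its $\epsilon_s$ has mean zero, and the spare site costs $|m|$ in expectation.

The total effect of the blocks is bounded in absolute value by the sum of $\max_r|f_i(r)|$ over $bk$ sites, whose $L^2$ norm is $O(K)$. By the Cauchy–Schwarz inequality, abandonment costs $o(K)$. The expected fitness is thus at least

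$$bk\,(w-3\sigma\delta\sqrt q)-o(K).$$

Since $\delta$ and $\eta$ are arbitrary, (5) follows. ∎

## 4. THE TWO-PERIOD DESIGN PROBLEM

The definition of $\Psi_T$ involves arbitrarily many sites. Section 4.1 bounds it, for every $T$, by problems about one site. Section 4.2 deduces the solution for two periods, and Section 4.3 evaluates it for long proteins.

### 4.1. Single-site bounds

A *site rule* with $j$ looks is a process $(M_t,P_t)$, $t=0,\dots,j$, of vectors in $\mathbb R^q$ and symmetric $q\times q$ matrices, starting from zero. The matrix $P_t$ is chosen from the past, possibly at random, subject to $P_{t-1}\preceq P_t\preceq I$. Given the past and $P_t$, the increment $M_t-M_{t-1}$ is $N(0,P_t-P_{t-1})$. We think of $N(M_t,I-P_t)$ as the current law of one site.

The value of the rule is $Eh(M_j)$. We give it two costs:

$$\text{trace cost}=E\operatorname{tr}P_j,\qquad \text{pooling cost}=E\sum_{t=1}^j\operatorname{tr}\big[(I-P_{t-1})^{+}(P_t-P_{t-1})\big],$$

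where the superscript $+$ denotes the pseudoinverse.

Let $\overline\Psi_T(\kappa)$ be the supremum of the value over rules with $T-1$ looks and trace cost at most $\kappa$. Define $\underline\Psi_T(\kappa)$ in the same way using the pooling cost. For $T=\infty$, any finite number of looks is allowed.

**Theorem 2.** *For every $2\le T\le\infty$, we have $\underline\Psi_T\le\Psi_T\le\overline\Psi_T$.*

*Proof.* Given an ideal policy, choose one of its sites uniformly at random. After each round, record that site's part of $\sum y_tu_t$ and its diagonal block of $\sum u_tu_t^\top$. By Appendix A, this is a site rule whose value and trace cost equal the value and cost of the policy. This proves the upper bound.

For the lower bound, fix a rule with $j$ looks, and index $k^j$ sites by $\{1,\dots,k\}^j$. In round $t$ we work separately on each line in direction $t$, that is, on each set of $k$ sites that differ only in coordinate $t$. We construct a history $(M_l,P_l)_{l\le t}$ for every site $a$, with three properties.

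1. The history has the law prescribed by the rule.
2. Given its history, $X_a$ is $N(M_t,I-P_t)$.
3. The history depends only on the $X$ vectors and the randomization of the sites that agree with $a$ in coordinates $t+1,\dots,j$.

Suppose that these properties hold after round $t-1$. By the third, the $k$ sites on a line in direction $t$, together with their histories, are independent. Each site draws its $P_t$ from the rule. We condition on these draws and on the $k$ histories.

At each site, simultaneous diagonalization gives linearly independent vectors $b_c$ and numbers $\alpha_c\in[0,1]$ such that

$$I-P_{t-1}=\sum_cb_cb_c^\top,\qquad P_t-P_{t-1}=\sum_c\alpha_cb_cb_c^\top .$$

The pooling cost of this look is $\sum_c\alpha_c$. We have $X_a-M_{t-1}=\sum_c\xi_cb_c$, where the $\xi_c$ are known affine functions of $X_a$ and are independent standard normal variables. If there are fewer than $q$ terms, pad the list with $b_c=0$, $\alpha_c=0$ and artificial normal variables.

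For each $c$, collect the $k$ variables $\xi_c$ on the line into a vector $\boldsymbol\xi$. Append one more artificial normal variable, with a weight in $[0,1)$ that brings the sum of the $k$ weights $\alpha_c$ up to an integer. By Appendix B, some orthogonal projection $Q$ has these $k+1$ weights on its diagonal. We learn $Q\boldsymbol\xi$ with at most $\operatorname{tr}Q$ measurements.

The coordinate $\zeta_c$ of $Q\boldsymbol\xi$ that belongs to a given site has variance $\alpha_c$, and is independent of $\xi_c-\zeta_c$. Setting $M_t=M_{t-1}+\sum_c\zeta_cb_c$ therefore preserves the first two properties. The third holds because only sites on the line are involved.

The resulting ideal policy costs at most the pooling cost plus $jq/k$. It knows the history of every site, so by Jensen's inequality its value is at least $Eh(M_j)$. Let $k\to\infty$ and use the continuity of $\Psi_T$. ∎

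### 4.2. The optimal fitness

**Theorem 3.** *Assume (1). If $n\to\infty$ and $K/n\to\kappa\in(0,\infty)$, then $V_2(n,K)/n$ converges to*

$$\Psi_2(\kappa)=\min_{\lambda\ge0}\ \max_{0\preceq\Delta\preceq\Sigma}\Big\{E\Big(m+\max_rZ_r\Big)_++\lambda\big(\kappa-\operatorname{tr}(\Sigma^{-1}\Delta)\big)\Big\}, \tag{6}$$

*where $Z\sim N(0,\Delta)$. This function is strictly increasing on $[0,q]$ and constant thereafter. If $\kappa\le q$, every asymptotically optimal strategy screens $o(K)$ variants, in expectation, in the second period.*

*Proof.* A rule with one look is a random matrix $0\preceq P\preceq I$, and both of its costs equal $E\operatorname{tr}P$. Let $G(P)=Eh(M)$ for $M\sim N(0,P)$. Theorem 2 gives

$$\Psi_2(\kappa)=\max\{EG(P):E\operatorname{tr}P\le\kappa\},$$

where the maximum is attained by compactness. Lagrangian duality and the substitution $\Delta=\Sigma^{1/2}P\Sigma^{1/2}$ give (6), and Theorem 1 gives the convergence.

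By Jensen's inequality, $G(P)\le G(I)$. Equality for some $P\ne I$ would force $h$ to be affine on a line, and hence constant on it, since $h\ge0$. But $h$ is unbounded on every line, because the $v_r$ span $\mathbb R^q$. Thus $\Psi_2$ first reaches its maximum at $q$, and concavity makes it strictly increasing on $[0,q]$.

Finally, by Section 3.1, a strategy that screens $K_1$ variants in the first period has fitness at most $n\Psi_2(EK_1/n)+o(K)$. The last assertion follows. ∎

Condition (1) cannot be weakened to $\nu(p)=O(p)$. Suppose that $\operatorname{Var}\epsilon_s=\beta|s|$ with $\beta>0$. After the first period, the precision matrix of $X$ is $I+S$, where $\operatorname{rank}S\le K$ and $\operatorname{tr}S\le K\sigma^2/\beta$. By concavity,

$$E|\hat X|^2=E\operatorname{tr}\big[S(I+S)^{-1}\big]\le K\sigma^2/(\sigma^2+\beta).$$

Applying (3) to the observed data gives $\limsup V_2/n\le\Psi_2\big(\kappa\sigma^2/(\sigma^2+\beta)\big)$. This is less than $\Psi_2(\kappa)$ for $0<\kappa\le q$.

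### 4.3. Long proteins

The derivative of $tg(t)$ is $\varphi(t)-2t\bar\Phi(t)$. The ratio $t\bar\Phi(t)/\varphi(t)=\int_0^\infty e^{-y-y^2/(2t^2)}dy$ increases from zero to one. Hence $tg(t)$ rises to a unique maximum and then falls. The maximizer and the maximum are

$$\mu_0\approx0.612,\qquad c_1=\mu_0g(\mu_0)\approx0.1012 .$$

The constant $\mu_0$ also arises in the optimal grouping of normal data (Cox, 1957).

**Theorem 4.** *If $\mu\le\mu_0$, then $R_2=c_1\sigma/\mu$. If $\mu\ge\mu_0$, then $R_2\ge\sigma g(\mu)$, with equality when $\sigma_S=0$. For fixed $q$ and $\rho$, we have $R_2\sim\sigma g(\mu)$ as $\mu\to\infty$.*

We first derive a bound that holds for every $T$. Consider a standard Brownian motion $B$ that is inspected at up to $j$ increasing times. Each time is chosen from the earlier observations and independent randomization, and the last time $\tau$ is bounded. Define

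$$c_j=\sup\frac{E(B_\tau-1)_+}{E\tau},\qquad c_\infty=\sup_jc_j .$$

For $j=1$ this agrees with the definition of $c_1$ above. By scaling, $E(B_\tau-a)_+\le c_jE\tau/a$ for $a>0$. For any site rule and fixed vector $w$, the process $\langle w,M_t\rangle$ has the law of such an inspected Brownian motion, with inspection times $w^\top P_tw$.

Let $w_0=\sigma_S\Sigma^{-1/2}\mathbf 1$, and let $w_1,\dots,w_q$ be the columns of $\sigma_R\Sigma^{-1/2}$. Then $\sum_{l=0}^qw_lw_l^\top=I$ and $v_r=\sqrt\rho\,w_0+\sqrt{1-\rho}\,w_r$. Splitting $\mu$ as $\rho\mu+(1-\rho)\mu$ gives

$$\frac{h(x)}{\sigma}\le\sqrt\rho\,\big(\langle w_0,x\rangle-\sqrt\rho\,\mu\big)_++\sqrt{1-\rho}\sum_{r=1}^q\big(\langle w_r,x\rangle-\sqrt{1-\rho}\,\mu\big)_+ .$$

Taking expectations term by term yields $Eh(M_j)\le(c_j\sigma/\mu)E\operatorname{tr}P_j$. By Theorem 2,

$$R_T\le c_{T-1}\,\sigma/\mu . \tag{7}$$

*Proof of Theorem 4.* The rule $P=\tau v_1v_1^\top$, with $0<\tau\le1$, has value-to-cost ratio $\sigma\gamma(\tau)$, where

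$$\gamma(\tau)=\frac{E(\sqrt\tau N-\mu)_+}{\tau}=\frac{tg(t)}{\mu},\qquad t=\mu/\sqrt\tau .$$

If $\mu\le\mu_0$, the choice $\tau=(\mu/\mu_0)^2$ attains (7).

If $\mu\ge\mu_0$, then $\gamma$ is nondecreasing on $(0,1]$, and $\tau=1$ gives $R_2\ge\sigma g(\mu)$. For general $P$, put $\tau_r=v_r^\top Pv_r$. Then

$$G(P)\le\sigma\sum_r\tau_r\gamma(\tau_r),\qquad \sum_r\tau_r\le\Lambda\operatorname{tr}P .$$

This proves equality when $\sigma_S=0$, since then $\Lambda=1$.

For the last assertion, fix $0<\delta<1-\rho$ and let $S=\{r:\tau_r>1-\delta\}$. The residues outside $S$ contribute at most $\sigma\gamma(1-\delta)\Lambda\operatorname{tr}P$, and $\gamma(1-\delta)=o(g(\mu))$.

Let $\Pi$ be the projection onto the span of $\{v_r:r\in S\}$. Since $\sum_{r\in S}v_rv_r^\top\succeq(1-\rho)\Pi$,

$$(1-\rho)(|S|-\operatorname{tr}P)\le(1-\rho)\operatorname{tr}[\Pi(I-P)]\le\sum_{r\in S}(1-\tau_r)\le\delta|S| .$$

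The residues in $S$ therefore contribute at most $\sigma g(\mu)\operatorname{tr}P/(1-\delta/(1-\rho))$. Let $\mu\to\infty$ and then $\delta\to0$. ∎

Under weak drift, the optimal design above uses its $K$ variants to learn a little about each of about $(\mu_0/\mu)^2K$ substitutions. It studies more substitutions than it screens variants.

We can now assess the strategy of Nov and Wein, taking $\operatorname{Var}\epsilon_s=\sigma_N^2$. When $K\le n$, its first period consists of single mutants at distinct sites. By (3), whatever it does in the second period, its fitness is at most

$$K\sigma\sqrt\tau\,g(\mu/\sqrt\tau)+o(K),\qquad \tau=\sigma^2/(\sigma^2+\sigma_N^2).$$

For long proteins, it is therefore asymptotically suboptimal whenever $\sigma_N>0$ or $\mu<\mu_0$.

Their estimates for the antibody Vitaxin are $m=-1.35$, $\sigma_S^2=0.25$, $\sigma_R^2=0.18$ and $\sigma_N^2=0.14$. These give a bound of about $0.00169$ per variant, whereas $R_2\ge\sigma g(\mu)\approx0.00475$.

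## 5. THE MULTIPERIOD DESIGN PROBLEM

For long proteins, the bounds of Theorem 2 match at both ends of the drift scale. Let $\ell_j$ denote the $j$-fold iterated natural logarithm, with $\ell_0(x)=x$, and set $\ell_\infty\equiv1$.

**Theorem 5.** *Fix $q$ and $\rho$.*

*(a) For $2\le T\le\infty$, we have $R_T\sim c_{T-1}\sigma/\mu$ as $\mu\to0$. Moreover, $c_\infty=1/4$.*

*(b) For $3\le T\le\infty$, as $\mu\to\infty$,*

$$R_T\sim\sigma g(\mu)\,\frac{\Lambda\mu^2}{2\,\ell_{T-2}(\mu^2)} .$$

We prove (a) in Section 5.1, and the two halves of (b) in Sections 5.2 and 5.3.

### 5.1. Weak drift

The upper bound is (7). For the lower bound, take an inspection scheme that nearly attains $c_{T-1}$, with $\tau\le\tau_{\max}$. Scale space by $\mu$ and time by $\mu^2$, and run the scheme in the direction $v_1$. For small $\mu$ this is a site rule. Its value is $\sigma\mu E(B_\tau-1)_+$, and its pooling cost is at most $\mu^2E\tau/(1-\mu^2\tau_{\max})$. Theorem 2 gives the claim.

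The inequality $(x-1)_+\le x^2/4$ shows that $c_\infty\le1/4$. The exit time from $(-\eta,2)$ has mean $2\eta$, and the exit is at $2$ with probability $\eta/(2+\eta)$. Its ratio thus tends to $1/4$ as $\eta\to0$.

This exit time is the almost sure limit of the exit times observed on the grids $2^{-l}\mathbb Z$, truncated at time $l$. These are dominated by the exit time on the integer grid, which has finite mean. Dominated convergence and Fatou's lemma give $c_\infty\ge1/4$. ∎

Together with (7) and Theorem 4, this shows that $R_\infty/R_2\le1/(4c_1)\approx2.47$ whenever $\mu\le\mu_0$.

### 5.2. Strong drift: the upper bound

A *$j$-look test* inspects a Brownian motion $Y$ with unknown drift at up to $j$ adaptively chosen increasing times, and then accepts or rejects. It may be randomized. Let $S$ be its last inspection time, which is bounded, and let $\mathcal A$ be the event of acceptance. For $j=\infty$, any finite number of looks is allowed. With subscripts indicating the drift, define

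$$a_j(C)=\inf\frac{E_0S+C\Pr_0(\mathcal A)}{\Pr_1(\mathcal A)} .$$

The following lemma is proved in Appendix C.

**Lemma 2.** *For $1\le j\le\infty$, we have $a_j(C)\sim2\ell_j(C)$ as $C\to\infty$. For each $\eta>0$ and all large $C$, there is a test with ratio at most $2(1+\eta)\ell_j(C)$ that has the following properties. The probability $\Pr_1(\mathcal A)$ is bounded away from zero as $C$ grows, $S=O(\log C)$, and adding a positive drift to the path cannot decrease $S$ or undo acceptance.*

By shifting and scaling, every $j$-look test satisfies

$$a_j(C)\Pr\nolimits_x(\mathcal A)\le(x-y)^2E_yS+C\Pr\nolimits_y(\mathcal A),\qquad x>y .$$

We have $h(M)\le\sigma\sum_r(\langle v_r,M\rangle-\mu)_+$ and $\sum_rv_r^\top Pv_r\le\Lambda\operatorname{tr}P$. By Theorem 2, it therefore suffices to prove that

$$E(B_\tau-\mu)_+\le(1+o(1))\frac{\mu^2g(\mu)}{2\ell_{T-2}(\mu^2)}E\tau ,$$

uniformly over schemes with $T-1$ inspections and $\tau\le1$. Put $\delta=1/\log\mu$ and $\mathcal A=\{\tau>\delta\}$, and take $\mu$ large.

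First consider the complement of $\mathcal A$. Let $U=2\mu B_\tau-2\mu^2\tau$. Optional stopping gives $E(e^U-1-U)=2\mu^2E\tau$, and the integrand is nonnegative. If $\tau\le1/2$ and $B_\tau\ge\mu$, then $U\ge\mu^2+2\mu(B_\tau-\mu)$, so

$$e^U-1-U\ge e^U/2\ge\mu e^{\mu^2}(B_\tau-\mu).$$

The complement of $\mathcal A$ thus contributes at most $2\mu e^{-\mu^2}E\tau$, which is negligible.

By Jensen's inequality, $\mathcal A$ contributes at most

$$E[(B_1-\mu)_+;\mathcal A]=\int_\mu^\infty(x-\mu)\Pr(\mathcal A\mid B_1=x)\,\varphi(x)\,dx .$$

Given $B_1=x$, the process $B_t/(1-t)$ is a Brownian motion with drift $x$ in the time scale $t/(1-t)$. The event $\mathcal A$ is known to occur as soon as the scheme requests an inspection after time $\delta$, and the result of inspection $T-1$ is never needed to decide it. Hence $\mathcal A$ is the acceptance event of a $(T-2)$-look test with $S\le\tau/(1-\delta)$.

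Apply the test inequality with $C=\delta^2\mu^2$, and integrate it against $\varphi(y)$ over $|y|\le\sqrt\mu$. Since $\Pr(\mathcal A)\le E\tau/\delta$, we obtain, uniformly in $x\ge\mu$,

$$(1-o(1))\,a_{T-2}(C)\Pr\nolimits_x(\mathcal A)\le\Big[\frac{(x+\sqrt\mu)^2}{1-\delta}+\delta\mu^2\Big]E\tau=(1+o(1))\,x^2E\tau .$$

Finally, $a_{T-2}(C)\sim2\ell_{T-2}(\mu^2)$ and $\int_\mu^\infty(x-\mu)x^2\varphi(x)\,dx\sim\mu^2g(\mu)$. The upper bound follows.

### 5.3. Strong drift: the strategy

The strategy tests the *average* effect at a site in stages, and examines the individual residues only at sites that pass.

Let $X$ now denote the standardized effects of one site. Put $\xi=\langle e,X\rangle$, and let $Y_s=s\xi+W_s$, where $W$ is an independent standard Brownian motion. Inspecting $Y$ gives a site rule with

$$M=\frac{Y_s}{1+s}\,e,\qquad P=\frac{s}{1+s}\,ee^\top .$$

A step from time $s$ to time $s'$ has pooling cost $(s'-s)/(1+s')\le s'-s$.

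Let $\alpha=\langle v_r,e\rangle=\sqrt{\Lambda/q}$, fix $0<\eta<1/2$, and set

$$y=\eta\alpha\mu,\qquad x=(1-\eta)\alpha\mu,\qquad \theta=x-y,\qquad C=q\theta^2 .$$

Apply the $(T-2)$-look test of Lemma 2, shifted and scaled to distinguish drift $y$ from drift $x$. If it accepts, use the last look to set $P=I$, at pooling cost $q$.

After scaling, $S=O(1)$. By the monotonicity in Lemma 2, the pooling cost is at most

$$E_yS+q\Pr\nolimits_y(\mathcal A)+O(\bar\Phi(y))\le(1+\eta+o(1))\,\frac{2\ell_{T-2}(\mu^2)}{\theta^2}\Pr\nolimits_x(\mathcal A).$$

Here we used that $\bar\Phi(y)$ is exponentially small and that $\Pr_x(\mathcal A)$ is bounded away from zero.

Monotonicity also shows that the value is at least $\Pr_x(\mathcal A)\,E[h(X);\xi\ge x]$. Writing $Z_r=\langle v_r,X\rangle$, we have

$$h(X)/\sigma\ge\sum_r(Z_r-\mu)_+-\sum_{r<r'}\Big(\frac{Z_r+Z_{r'}}2-\mu\Big)_+ .$$

Each subtracted term has expectation $o(g(\mu))$, because the average of two of the $Z_r$ has variance $(1+\rho)/2<1$. Given $Z_r=z\ge\mu$, the variable $\xi$ is $N(\alpha z,1-\alpha^2)$, so it exceeds $x$ with probability tending to one uniformly in $z$. Hence

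$$E[h(X);\xi\ge x]\ge(1-o(1))\,q\sigma g(\mu).$$

Since $q\theta^2=(1-2\eta)^2\Lambda\mu^2$, dividing the value by the pooling cost and letting $\eta\to0$ completes the proof of Theorem 5. ∎

## 6. CONCLUDING REMARKS

The results confirm, in the limit, the observation of Nov and Wein that most of the capacity should go to exploration. They also show that exploring through single mutants can lose a large factor. Suitable multiple mutants remove the effect of nonadditivity at no first-order cost, and they can measure quantities, such as a site average, that no single variant represents.

For long proteins, the value of additional periods depends sharply on the drift. When $\mu\le\mu_0$, no number of periods improves on two by more than a factor of about 2.47. As $\mu\to\infty$, a third period alone multiplies the gain by a factor asymptotic to $\Lambda\mu^2/(4\log\mu)$. The factor $\Lambda$ is the value of clustering, and it equals about 11.5 for the Vitaxin variances.

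Theorems 1–3 do not use the special form of $\Sigma$. Their proofs apply to any positive definite $\Sigma$ and any negative means $m_r$, with $h$ and (6) modified accordingly, and with $\sigma^2=\max_r\Sigma_{rr}$ and $m=\max_rm_r$ in the estimates. A site may therefore stand for a module of fixed size, whose substitutions are all its mutant configurations. This covers independent, identically distributed normal modules with interactions inside each module.

Two limitations remain. For $T\ge3$, we have evaluated the optimum only for long proteins in the two drift limits; elsewhere we have the reduction of Theorem 1 and the bounds of Theorem 2. Also, the lower bounds come without convergence rates, and the libraries of Lemma 1 may require far more sites than a real protein has. Finding small libraries with similar performance is the main practical question left open.

## APPENDIX

### A. Two facts about normal variables

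Let $X$ be a standard normal vector, and let $y_t=\langle u_t,X\rangle$ for orthonormal vectors $u_1,u_2,\dots$. Suppose that $u_t$, and the decision whether to measure it, depend only on independent randomization and on $y_1,\dots,y_{t-1}$. Then each $y_t$ is standard normal given the past, and given the randomization and the results,

$$X\sim N\Big(\sum_ty_tu_t,\ I-\sum_tu_tu_t^\top\Big).$$

This follows by induction: given the past, the component of $X$ orthogonal to the earlier vectors is standard normal on that subspace, and $u_t$ lies in the subspace. In particular, $E|\sum_ty_tu_t|^2$ is the expected number of measurements.

Next, suppose that for each $l\le K$, the variable $Y_l$ is centered normal with variance at most $Cp_l$, conditionally on some $\sigma$-field that determines $p_l$. With $\theta=2\delta/C$, we have $Ee^{\theta(Y_l-\delta p_l)}\le1$. Summing over $l$ and applying Jensen's inequality gives

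$$E\max_{l\le K}(Y_l-\delta p_l)\le\frac{C\log K}{2\delta}. \tag{8}$$

A list with fewer than $K$ members is padded with $Y_l=p_l=0$.

### B. Diagonals of projections

We use the following case of the Schur–Horn theorem (Horn, 1954). If $\alpha_1,\dots,\alpha_k\in[0,1]$ have an integer sum, then there is an orthogonal projection on $\mathbb R^k$ with diagonal $(\alpha_1,\dots,\alpha_k)$. Its rank is that sum.

### C. Multistage tests

We prove Lemma 2. Let $\mathcal L_s=e^{Y_s-s/2}$ be the likelihood ratio of drift one to drift zero, and fix $0<\eta<1$.

*Lower bound for finite $j$.* With no looks, $a_0(C)=C$. Put $b=a_j(C)$ and $a=(2-\eta)\log b$. We show that $a_{j+1}(C)\ge a$ when $b$ is large, which gives the lower bound by induction.

Condition on the randomization, so that the first look is at a fixed time $s$. Given $Y_s$, the rest of the procedure is a $j$-look test. Therefore

$$a\Pr\nolimits_1(\mathcal A)-E_0S-C\Pr\nolimits_0(\mathcal A)\le E_0(a\mathcal L_s-b)_+-s\le a\Pr\nolimits_1(\mathcal L_s>b/a)-s .$$

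This is at most zero if $s\ge a$. If $s<a$, then $\log(b/a)-s/2\ge(\eta/3)\log b$ for large $b$. Under drift one, $\log\mathcal L_s$ is $N(s/2,s)$, so Chebyshev's inequality gives

$$\Pr\nolimits_1(\mathcal L_s>b/a)\le\frac{9s}{(\eta\log b)^2}\le\frac sa$$

for large $b$. The expression is again at most zero.

*Upper bound for finite $j$.* Use consecutive stages of lengths

$$s_t=2(1+\eta)^2\ell_{j+1-t}(C),\qquad t=1,\dots,j .$$

Stage $t$ is passed if the increment of $Y$ over it exceeds $s_t/(1+\eta)$. Reject at the first failure, and accept if all stages are passed.

Under drift one, acceptance has probability tending to one. Under drift zero, stage $t$ is passed with probability at most $1/\ell_{j-t}(C)$. Hence $E_0S+C\Pr_0(\mathcal A)\le s_1+O(1)$.

*Lower bound for $j=\infty$.* For large $C$, we have $(2-\eta)z\le2(z-1-\log z)+C$ for all $z>0$. Optional stopping gives $E_0S=2E_0(\mathcal L_S-1-\log\mathcal L_S)$, and the integrand is nonnegative. Thus

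$$(2-\eta)\Pr\nolimits_1(\mathcal A)=(2-\eta)E_0[\mathcal L_S;\mathcal A]\le E_0S+C\Pr\nolimits_0(\mathcal A).$$

*Upper bound for $j=\infty$.* We use a truncated sequential probability ratio test (Wald, 1947). Look at the multiples of $2^{-l}$ up to time $\lceil16\log C\rceil$. Reject as soon as $\mathcal L\le1-\eta$, and accept if this never happens.

Under drift one, rejection has probability $E_0[\mathcal L_S;\mathcal A^c]\le1-\eta$, so $\Pr_1(\mathcal A)\ge\eta$. Since $E_0\mathcal L_s^{1/2}=e^{-s/8}$, Markov's inequality gives $C\Pr_0(\mathcal A)\to0$.

The mean $E_0S$ is at most the mean of the untruncated rejection time, which is finite and does not depend on $C$. As $l\to\infty$, this mean decreases to $-2\log(1-\eta)$, the mean time for a Brownian motion with drift $-1/2$ to reach $\log(1-\eta)$. The ratio can therefore be brought arbitrarily close to $-2\log(1-\eta)/\eta$, which tends to 2 as $\eta\to0$.

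Both families of tests have the three additional properties stated in the lemma. ∎
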